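# Transposed Jacobian Products from Function Differences for KKT Systems with and without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS method of Li, Yamashita and Fukushima for KKT systems approximates the product of a transposed Jacobian and a vector by one additional function evaluation. This is possible because the unknown block of the Jacobian is symmetric. In this paper, we ask how large a linear space of $n\times n$ blocks can be handled with $k$ evaluations. For $k=1$, the symmetric matrices form the only space of largest dimension, up to a linear change of variables. For linear formulas whose norm is bounded independently of $n$, we prove a sharp dichotomy. The dimension is at most $(\frac12+o(1))n^2$ if $k=n^{o(1)}$, whereas for any fixed $\delta,\theta\in(0,1)$ and large $n$, dimension $(1-\theta)n^2$ is attained with $k\le n^\delta$. If the norm may grow like $n^{o(1)}$, the latter dimension is attained even with $k=n^{o(1)}$. We apply the formulas to KKT systems of variational inequalities.

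**Key Words** KKT system, BFGS method, symmetric Jacobian, transpose-free method, matrix rigidity

## 1. Introduction

Let $T:R^n\to R^n$ be of class $C^1$, and let $g:R^n\to R^m$ and $h:R^n\to R^r$ be of class $C^2$. Consider the KKT system

$$L(z):=T(x)-\nabla g(x)\lambda-\nabla h(x)\mu=0,\quad h(x)=0,\quad \lambda\ge0,\quad g(x)\ge0,\quad \lambda^Tg(x)=0, \tag{1.1}$$

where $z=(x,\lambda,\mu)$. A prime denotes a Jacobian and $\nabla$ denotes its transpose. System (1.1) comes from a mathematical program if $T=\nabla f$, and from a variational inequality in general.

For $T=\nabla f$, Li, Yamashita and Fukushima [14] proposed a BFGS method that extends a method for symmetric equations [13]. It works with the function

$$F^\epsilon(z)=(L(z),-\Phi^\epsilon(x,\lambda),-h(x)),$$

where $\Phi^\epsilon$ is a smoothed Fischer-Burmeister residual. Each iteration requires two products of the form $\nabla F^\epsilon(z)v$. Differences of function values, however, approximate products with the Jacobian and not with its transpose. This difficulty is overcome in [14, (3.3)] by the decomposition

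$$\nabla F^\epsilon(z)=Q(z)+\operatorname{diag}(\nabla_xL(z),0,0), \tag{1.2}$$

where $Q(z)$ is formed explicitly from $\lambda$, $g$, $\nabla g$ and $\nabla h$. The remaining block is never formed. Since it is symmetric, one difference of $L$ is enough.

Symmetry imposes $n(n-1)/2$ linear relations on the $n^2$ unknown entries. We ask whether so many relations are necessary.

**Definition 1.1** A linear space $\mathcal L\subset R^{n\times n}$ is *$k$-transposable* if for every $v\in R^n$ there are vectors $u_1,\dots,u_k$, called *probes* of $v$, such that

$$A\in\mathcal L,\quad Au_1=\dots=Au_k=0\quad\Longrightarrow\quad A^Tv=0.$$

In other words, $k$ directional derivatives determine $A^Tv$. A deterministic adaptive choice of the probes gives the same notion, as is seen by running the procedure on $A=0$. The simplest procedures are *formulas*

$$A^Tv=\sum_{j=1}^kP_jA(R_jv) \tag{1.3}$$

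with fixed matrices $P_j,R_j$. The *norm* of a formula is the operator norm of $A\mapsto\sum_jP_jAR_j$ with respect to the Frobenius norm.

Two kinds of transposable spaces are well known. The first consists of sparse or structured matrices that can be recovered entirely from $k$ products (see e.g. [4, 11]). Such a space has dimension at most $kn$. The second consists of matrices that satisfy an identity such as $A^TJ=JA$ with $J$ nonsingular (see e.g. [7]). The theorem of Faber and Manteuffel [6] concerns the related case where the adjoint is a polynomial of low degree in $A$. Recent work has studied the limits of computation without the transpose [3, 5, 10]. In particular, for large $n$, halving the residual of an orthogonal linear system takes at least $n/2$ forward products in the worst case [5, Theorem 1.2]. To our knowledge, the largest dimension of a $k$-transposable space has not been studied, and no family with $k=o(n)$ and dimension above $(\frac12+c)n^2$, for a fixed $c>0$, was known.

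In this paper, we prove the following results.

(i) A 1-transposable space has dimension at most $n(n+1)/2$, with equality only for the symmetric matrices, up to a linear change of variables. A second probe raises this bound by at most $2n$.

(ii) A $k$-transposable space that contains all symmetric matrices has fewer than $k^3/2$ additional dimensions.

(iii) A formula of bounded norm with $k=n^{o(1)}$ is valid on at most $(\frac12+o(1))n^2$ dimensions.

(iv) Neither hypothesis in (iii) can be dropped. For fixed $\delta,\theta\in(0,1)$ and large $n$, dimension $(1-\theta)n^2$ is attained with bounded norm and $k\le n^\delta$. It is also attained with both $k$ and the norm at most $\exp(O(\sqrt{\log n}\log\log n))$.

(v) For each $\delta\in(0,1)$ there is $c>0$ such that, for large $n$, at most $n^{2-c}$ linear relations suffice to make $k\le n^\delta$ possible.

The construction behind (iv) and (v) uses an idea of Alman and Williams [1], who proved that the Walsh-Hadamard matrix is not rigid by interpolating parity on the typical Hamming weights. We apply it to partial transpositions. A related phenomenon for low rank matrices whose graphs have no short odd cycles was found in [8]. The proof of (iii) estimates a kernel dimension by traces of polynomials, a device familiar from [15].

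Section 2 collects basic properties of transposable spaces. In Section 3, we prove (i) and (ii), and in Section 4, we prove (iii). Section 5 contains the construction. We return to (1.1) in Section 6 and close with some remarks in Section 7.

## 2. Transposable Spaces and Their Properties

In this section, we derive a general dimension bound and show that formulas are almost as powerful as arbitrary procedures.

Let $\mathcal S_n$ be the space of symmetric matrices, and let $\sigma(A)=A^T$. We equip $R^{n\times n}$ with the Frobenius inner product, while $\|P\|$ denotes the spectral norm of a matrix $P$. We identify (1.3) with the operator $\Omega(A)=\sum_{j=1}^kP_jAR_j$ and call $k$ its *length*. The formula is valid on the space

$$\mathcal L(\Omega)=\ker(\sigma-\Omega),$$

which is $k$-transposable. The norm $\|\Omega\|$ measures the sensitivity to a violation of the assumed structure, since

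$$\|\Omega(A)-A^T\|_F\le(1+\|\Omega\|)\operatorname{dist}(A,\mathcal L(\Omega)).$$

It is at most the *weight* $\kappa=\sum_j\|P_j\|\,\|R_j\|$, which controls the amplification of errors in the individual products.

**Lemma 2.1** *Let $\mathcal L$ be a linear space of real or complex $n\times n$ matrices, and let $v_1,\dots,v_n$ be a basis of the corresponding vector space. Let $U_1\subset\dots\subset U_n$ be subspaces with $\dim U_j\le kj$ such that $A\in\mathcal L$ and $AU_j=0$ imply $A^Tv_j=0$. Then*

$$\dim\mathcal L\le n^2-\frac{n(n-k)}{2k}. \tag{2.1}$$

*If $k=1$ and equality holds, then $\dim U_n=n$. Moreover, (2.1) holds for every $k$-transposable space.*

**Proof** Choose a basis $u_1,\dots,u_D$ of $U_n$ such that each $U_j$ is spanned by an initial part of it. Put

$$\mathcal L_i=\{A\in\mathcal L\mid Au_1=\dots=Au_i=0\}.$$

Then $\mathcal L_0=\mathcal L$ and $\mathcal L_D=\{0\}$. Let $i<D$ and $A\in\mathcal L_i$. For $j\le\lfloor i/k\rfloor$ we have $AU_j=0$, and hence $v_j^TAu_{i+1}=0$. Therefore

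$$\dim\mathcal L_i-\dim\mathcal L_{i+1}\le n-\lfloor i/k\rfloor.$$

The right-hand side is positive for $0\le i\le n-1$. The mean of $i \bmod k$ over this range is at most $(k-1)/2$, so that

$$\sum_{i=0}^{n-1}\lfloor i/k\rfloor\ge\frac1k\Big(\frac{n(n-1)}2-\frac{n(k-1)}2\Big)=\frac{n(n-k)}{2k}.$$

Summation gives (2.1), with strict inequality if $D<n$. For a $k$-transposable space, take for $U_j$ the span of the probes of $v_1,\dots,v_j$. □

Definition 1.1 requires no regularity of the probes as functions of $v$. The following standard fact supplies it.

**Lemma 2.2** *Let $Z\subset R^n\times R^l$ be a real algebraic set whose projection to $R^n$ is onto. Then there is a $C^1$ function $\zeta$ on a nonempty open subset of $R^n$ such that $(v,\zeta(v))\in Z$.*

**Proof** The set $Z$ is a finite union of $C^\infty$ submanifolds [2, Proposition 2.9.10]. By Sard's theorem, the projection restricted to one of them is a submersion at some point. A submersion has a local section. □

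**Lemma 2.3** *If $\mathcal L$ is $k$-transposable, then there is a formula $\Omega$ of length $k$ such that*

$$\dim(\mathcal L\cap\mathcal L(\Omega))\ge\dim\mathcal L-kn.$$

**Proof** If $u_1,\dots,u_k$ are probes of $v$, then $A^Tv$ is a linear function of $(Au_1,\dots,Au_k)$ on $\mathcal L$. Hence there are matrices $Y_j$ such that

$$A^Tv=\sum_{j=1}^kY_jAu_j,\qquad\forall A\in\mathcal L. \tag{2.2}$$

This is an algebraic condition on $v$, $u_j$ and $Y_j$. By Lemma 2.2, we may take $u_j$ and $Y_j$ to be $C^1$ functions of $v$ near some point $\bar v$. The conditions $Au_j(\bar v)=0$, $j=1,\dots,k$, define a subspace of $\mathcal L$ of codimension at most $kn$. For $A$ in this subspace, differentiating (2.2) at $\bar v$ yields

$$A^T=\sum_{j=1}^kY_j(\bar v)Au_j'(\bar v).\qquad\square$$

## 3. Extremality of Symmetric Matrices

In this section, we first show that the structure used in [14] is the best possible one for a single evaluation.

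**Theorem 3.1** *Let $\mathcal L$ be 1-transposable. Then $\dim\mathcal L\le n(n+1)/2$. The 1-transposable spaces attaining this bound are exactly the spaces $\mathcal S_nW=\{SW\mid S\in\mathcal S_n\}$ with $W$ nonsingular.*

**Proof** The bound is (2.1). The space $\mathcal S_nW$ attains it, since its elements satisfy $A^T=W^TAW^{-1}$. We note that

$$u\text{ is a probe of }v\text{ for }\mathcal S_nW\quad\Longrightarrow\quad v\in\operatorname{span}\{Wu\}. \tag{3.1}$$

Indeed, if $w\perp Wu$, then $A=ww^TW$ satisfies $Au=0$. Thus $A^Tv=0$, which gives $w\perp v$.

Now let $\dim\mathcal L=n(n+1)/2$. We use induction on $n$, the case $n=1$ being trivial.

If $n=2$, then $\mathcal L=\{A\mid\operatorname{tr}(AC)=0\}$ for some $C\ne0$. Suppose that $C=ba^T$. Take $v\neq0$ orthogonal to $a$, a probe $u$ of $v$, and $w\ne0$ orthogonal to $u$. Then $A=vw^T$ lies in $\mathcal L$ and satisfies $Au=0$ and $A^Tv\ne0$, a contradiction. Hence $C$ is nonsingular. For a nonzero skew-symmetric $J$ we have $\mathcal S_2=\{S\mid\operatorname{tr}(SJ)=0\}$, and so $\mathcal L=\mathcal S_2JC^{-1}$.

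Let $n\ge3$. Let $e_1,\dots,e_n$ be the coordinate vectors and $e_0=e_1+\dots+e_n$. Choose a probe $u_i$ of each $e_i$. Any $n$ of the vectors $e_0,\dots,e_n$ form a basis. By the equality statement in Lemma 2.1, so do any $n$ of the probes. We can therefore rescale $u_1,\dots,u_n$ so that $u_0=u_1+\dots+u_n$. After multiplying $\mathcal L$ on the right by the nonsingular matrix $(u_1,\dots,u_n)$, we may assume that each of $e_0,\dots,e_n$ is its own probe.

Fix $i\in\{1,\dots,n\}$. Every $A\in\mathcal L$ with $Ae_i=0$ has zero $i$-th row and column. Deleting that row and column, we get a space $\mathcal M$ of matrices of order $n-1$ with

$$\dim\mathcal M\ge\dim\mathcal L-n=n(n-1)/2.$$

Deleting the $i$-th coordinate from a vector and from its probe gives a vector and a probe for $\mathcal M$. Thus $\mathcal M$ is 1-transposable, and $\mathcal M=\mathcal S_{n-1}W$ by induction. By (3.1), all coordinate vectors of $R^{n-1}$ and their sum are eigenvectors of $W$. Hence $W$ is a multiple of the identity.

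Consequently, for each $i$, the space $\mathcal L$ contains all symmetric matrices with zero $i$-th row and column. Since $n\ge3$, these matrices together span $\mathcal S_n$. Comparing dimensions, we get $\mathcal L=\mathcal S_n$. □

If $T'(x)\in\mathcal S_nW$ for all $x$, then $y\mapsto T(W^{-1}y)$ is a gradient. The extremal spaces in Theorem 3.1 therefore describe only gradient mappings in other coordinates. The next theorem shows that a second probe helps little.

**Theorem 3.2** *If $\mathcal L$ is 2-transposable, then $\dim\mathcal L\le n(n+1)/2+2n$.*

**Proof** By Lemma 2.3, it suffices to prove $\dim\mathcal L(\Omega)\le n(n+1)/2$ for $\Omega(A)=P_1AR_1+P_2AR_2$. By the generalized Schur decomposition [9, Theorem 7.7.1], there are bases $\{v_j\}$ and $\{w_j\}$ of $\mathbb C^n$ such that $R_1v_j$ and $R_2v_j$ lie in $U_j=\operatorname{span}\{w_1,\dots,w_j\}$ for all $j$. The identity $A^T=\Omega(A)$ holds on the complexification of $\mathcal L(\Omega)$. On that space, $AU_j=0$ therefore implies $A^Tv_j=0$. Lemma 2.1 with $k=1$ completes the proof. □

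We next show that the room for enlarging $\mathcal S_n$ itself is bounded independently of $n$.

**Theorem 3.3** *If $\mathcal L$ is $k$-transposable and contains $\mathcal S_n$, then*

$$\dim\mathcal L\le\frac{n(n+1)}2+\frac{k^2(k-1)}2.$$

**Proof** Write $\mathcal L=\mathcal S_n\oplus\mathcal K$, where $\mathcal K$ consists of skew-symmetric matrices. Let $u_1,\dots,u_k$ be probes of $v$, and let $\Pi$ be the orthogonal projector onto their span. The matrix $I-\Pi\in\mathcal L$ annihilates the probes, so that $\Pi v=v$.

Suppose that $K\in\mathcal K$ and $\Pi K\Pi=0$. Since $\Pi K-K\Pi$ is symmetric, the matrix $A=K+\Pi K-K\Pi$ lies in $\mathcal L$. It satisfies $A\Pi=0$, and hence $0=A^Tv=-2Kv$. It follows that there are vectors $y_{ij}$ such that

$$Kv=\sum_{i<j}(u_i^TKu_j)\,y_{ij},\qquad\forall K\in\mathcal K. \tag{3.2}$$

In particular, $\dim\mathcal Kv\le k(k-1)/2$ for every $v$.

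By Lemma 2.2, we may satisfy (3.2) with $C^1$ functions $u_i(v)$ and $y_{ij}(v)$ near some $\bar v$. If $Ku_j(\bar v)=0$ for all $j$, then also $u_j(\bar v)^TK=0$. The derivative of the right-hand side of (3.2) at $\bar v$ then vanishes, and so $K=0$. Thus $K\mapsto(Ku_1(\bar v),\dots,Ku_k(\bar v))$ is injective on $\mathcal K$, which gives $\dim\mathcal K\le k\cdot k(k-1)/2$. □

## 4. Formulas of Bounded Norm

In this section, we extend the bound of about $n^2/2$ to much longer formulas, provided that their norm is small. We call an operator *even* if it has the form $A\mapsto PAR$, and *odd* if it has the form $A\mapsto PA^TR$. Parities add under composition. The following lemma shows that a short sum of odd operators has a small trace.

**Lemma 4.1** *If $\Theta$ is a sum of at most $N$ odd operators on $R^{n\times n}$, then*

$$|\operatorname{tr}\Theta|\le\sqrt N\,n\,\|\Theta\|.$$

**Proof** The operator $A\mapsto PA^TR$ is bilinear in $(P,R)$. By a singular value decomposition of the corresponding tensor, we may write

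$$\Theta(A)=\sum_js_jP_jA^TR_j$$

with at most $N$ terms, where $s_j\ge0$ and the families $\{P_j\}$ and $\{R_j\}$ are orthonormal. Evaluation on the basis $\{e_ae_b^T\}$ shows that the operators $A\mapsto P_jA^TR_j$ are orthonormal in the Hilbert-Schmidt inner product and have traces $\langle P_j,R_j\rangle\in[-1,1]$. Since $\Theta$ acts on a space of dimension $n^2$, we have $\sum_js_j^2\le n^2\|\Theta\|^2$. Hence $|\operatorname{tr}\Theta|\le\sum_js_j\le\sqrt N\,n\|\Theta\|$. □

**Theorem 4.1** *Let $\Omega$ be a formula of length $k$ with $\|\Omega\|\le\Lambda$, where $\Lambda\ge1$. Then for every integer $\ell\ge1$,*

$$\frac{\dim\mathcal L(\Omega)}{n^2}\le\frac12+2\Big(1+\frac2\Lambda\Big)^{-\ell}+\frac{(k+1)^\ell}{2n}. \tag{4.1}$$

*In particular, if $\Lambda\log(k+1)=o(\log n)$, then $\dim\mathcal L(\Omega)\le(\frac12+o(1))n^2$.*

**Proof** Define

$$M_\pm=(\sigma\pm\Omega)^*(\sigma\pm\Omega)=I+\Omega^*\Omega\pm(\sigma\Omega+\Omega^*\sigma).$$

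The spectra of these operators lie in $[0,\rho]$, where $\rho=(1+\Lambda)^2$, and $\ker M_-=\mathcal L(\Omega)$. Let $n_\pm$ be the number of eigenvalues of $M_\pm$ that are less than 1. Since $M_++M_-\succeq2I$, the two corresponding spectral subspaces meet only in zero. Hence $n_++n_-\le n^2$.

Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$\xi=\frac{\rho+1}{\rho-1},\qquad p(t)=\frac{1+C_\ell\big(\frac{\rho+1-2t}{\rho-1}\big)}{1+C_\ell(\xi)},\qquad\eta=\frac2{1+C_\ell(\xi)}.$$

Then $p(0)=1$, $0\le p\le1$ on $[0,\rho]$, and $p\le\eta\le1$ on $[1,\rho]$. With $\omega=1+2/\Lambda$ we have $\xi=(\omega+\omega^{-1})/2$. Thus $C_\ell(\xi)\ge\omega^\ell/2$ and $\eta\le4\omega^{-\ell}$. We obtain

$$\operatorname{tr}p(M_-)+\operatorname{tr}p(M_+)\le(1-\eta)(n_++n_-)+2\eta n^2\le(1+4\omega^{-\ell})n^2. \tag{4.2}$$

Next we estimate the difference of the two traces. The operator $M_\pm-I$ is a sum of $k^2$ even and $2k$ odd operators, and the sign $\pm$ multiplies exactly the odd ones. Expanding $p(M_\pm)$ in powers of $M_\pm-I$ produces at most

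$$\sum_{i=0}^\ell(k^2+2k)^i\le(k+1)^{2\ell}$$

terms. In $\Theta=p(M_-)-p(M_+)$, all terms with an even number of odd factors cancel. Moreover, $\|\Theta\|\le1$ because $0\preceq p(M_\pm)\preceq I$. Lemma 4.1 then yields

$$\operatorname{tr}p(M_-)-\operatorname{tr}p(M_+)\le(k+1)^\ell n. \tag{4.3}$$

Since $\dim\mathcal L(\Omega)\le\operatorname{tr}p(M_-)$, adding (4.2) and (4.3) proves (4.1).

For the last assertion, take $\ell=\lfloor\log n/(2\log(k+1))\rfloor$. Then $(k+1)^\ell\le\sqrt n$ and $\ell/\Lambda\to\infty$, so that $\omega^{-\ell}\le3^{-\ell/\Lambda}\to0$. □

## 5. Construction of Large Spaces

The preceding results might suggest that about half of the entries must be redundant whenever $k$ is much smaller than $n$. In this section, we show that this is not so.

Let $\nu\ge2$ and $s\ge1$ be integers, and let $N=\nu^s$. The space $R^{N\times N}$ is spanned by Kronecker products $B_1\otimes\dots\otimes B_s$ of $\nu\times\nu$ matrices. Let $\sigma_i$ be the linear operator that transposes the $i$-th factor. For $S\subset\{1,\dots,s\}$, put $\sigma_S=\prod_{i\in S}\sigma_i$. Further define

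$$X=\frac12\sum_{i=1}^s(I-\sigma_i).$$

**Lemma 5.1** *(i) The operators $\sigma_i$ are commuting isometric involutions, and $\sigma_S$ is given by a formula of length and weight $\nu^{2|S|}$.*

*(ii) There is an orthonormal basis of $R^{N\times N}$ each of whose elements $B$ satisfies $XB=xB$ and $B^T=(-1)^xB$ for some $x\in\{0,\dots,s\}$. For a uniformly chosen basis element, $x$ has the binomial distribution with parameters $s$ and $\pi=(\nu-1)/(2\nu)$.*

**Proof** Choose an orthonormal basis of $R^{\nu\times\nu}$ consisting of $\nu(\nu+1)/2$ symmetric and $\nu(\nu-1)/2$ skew-symmetric matrices. Their $s$-fold Kronecker products form an orthonormal basis, in which every $\sigma_i$ is diagonal with entries $\pm1$. Assertion (ii) holds with $x$ equal to the number of skew-symmetric factors.

With $E_{ab}=e_ae_b^T$, every $\nu\times\nu$ matrix satisfies $B^T=\sum_{a,b}E_{ab}BE_{ab}$. Applying this identity in the factors $i\in S$ expresses $\sigma_S(A)$ as a sum of $\nu^{2|S|}$ terms $EAE$ with $\|E\|=1$. □

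**Example 5.1** Let $s=3$, $n=\nu^3$ and $\Omega=-(\sigma_1+\sigma_2+\sigma_3)=2X-3I$. We have $2x-3=(-1)^x$ exactly for $x=1,2$. Hence

$$\dim\mathcal L(\Omega)=3\pi(1-\pi)n^2=\tfrac34(n^2-n^{4/3}).$$

The formula has norm 3 and length $3n^{2/3}$.

In general, we interpolate $(-1)^x$ on an interval that carries most of the binomial distribution, as in [1].

**Lemma 5.2** *Let $d$ be an integer with $1\le d\le s$, and let $n\le\nu^s$. Then there is a formula $\Omega$ on $R^{n\times n}$ whose length, norm and weight satisfy*

$$k\le\Big(\frac{e\nu^2s}d\Big)^d,\qquad\|\Omega\|\le\Big(\frac{2es}d\Big)^d,\qquad\kappa\le\Big(\frac{2e\nu^2s}d\Big)^d, \tag{5.1}$$

*and for which*

$$n^2-\dim\mathcal L(\Omega)\le2\nu^{2s}\exp\Big(-\frac{d^2}{2s}\Big). \tag{5.2}$$

**Proof** First let $n=N$. Choose an integer $t\in[0,s-d]$ such that $\{t,\dots,t+d\}$ contains every integer $x\in[0,s]$ with $|x-\pi s|\le d/2$. Put

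$$p(x)=(-1)^t\sum_{j=0}^d\frac{(-2)^j}{j!}\prod_{i=0}^{j-1}(x-t-i),\qquad\Omega=p(X).$$

For $x\in\{t,\dots,t+d\}$, the binomial theorem gives $p(x)=(-1)^t(1-2)^{x-t}=(-1)^x$. Hence $\mathcal L(\Omega)$ contains all basis elements of Lemma 5.1 with $|x-\pi s|\le d/2$. Hoeffding's inequality [12] states that

$$\operatorname{Prob}(|x-\pi s|\ge a)\le2\exp(-2a^2/s),\qquad a>0.$$

Taking $a=d/2$, we get (5.2).

For $0\le a\le s$, the coefficients of

$$X-aI=\Big(\frac s2-a\Big)I-\frac12\sum_{i=1}^s\sigma_i$$

have absolute sum at most $s$. Since $\sigma_i^2=I$, multiplying out gives

$$\Omega=\sum_{|S|\le d}c_S\sigma_S,\qquad\sum_S|c_S|\le\sum_{j=0}^d\frac{(2s)^j}{j!}.$$

By Lemma 5.1 (i),

$$\|\Omega\|\le\sum_S|c_S|,\qquad\kappa\le\nu^{2d}\sum_S|c_S|,\qquad k\le\sum_{j=0}^d\binom sj\nu^{2j}\le\sum_{j=0}^d\frac{(\nu^2s)^j}{j!}.$$

For $y\ge d$ we have

$$\sum_{j=0}^d\frac{y^j}{j!}\le\Big(\frac yd\Big)^d\sum_{j=0}^d\frac{d^j}{j!}\le\Big(\frac{ey}d\Big)^d.$$

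This proves (5.1).

If $n<N$, let $J$ consist of the first $n$ columns of the identity matrix of order $N$, and use the formula $A\mapsto J^T\Omega(JAJ^T)J$. Its length, norm and weight are no larger than those of $\Omega$. It is valid whenever $JAJ^T\in\mathcal L(\Omega)$, which imposes at most $N^2-\dim\mathcal L(\Omega)$ linear conditions on $A$. □

**Theorem 5.1** *Fix $\delta,\theta\in(0,1)$. There are positive constants $\Lambda(\delta,\theta)$, $C(\theta)$ and $c(\delta)$ such that, for every sufficiently large $n$, formulas of the following three kinds exist.*

*(i) The length is at most $n^\delta$, the norm is at most $\Lambda(\delta,\theta)$, and $\dim\mathcal L(\Omega)\ge(1-\theta)n^2$.*

*(ii) The length, norm and weight are at most $\exp(C(\theta)\sqrt{\log n}\log\log n)$, and $\dim\mathcal L(\Omega)\ge(1-\theta)n^2$.*

*(iii) The length is at most $n^\delta$, and $\dim\mathcal L(\Omega)\ge n^2-n^{2-c(\delta)}$.*

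**Proof** We apply Lemma 5.2 with three choices of the parameters.

(i) Fix $s$ so large that $d=\lceil s^{2/3}\rceil$ satisfies $2d/s<\delta$ and $2\exp(-d^2/(2s))<\theta$. Let $\nu=\lceil n^{1/s}\rceil$. Then $\nu^s/n\to1$, so that (5.2) gives the required dimension for large $n$. The length is $O(n^{2d/s})$, and the norm bound in (5.1) is independent of $n$.

(ii) Let $\nu=2$, $s=\lceil\log_2n\rceil$ and $d=\lceil\sqrt{2s\ln(8/\theta)}\rceil$. For large $n$ we have $d\le s$. Since $\nu^{2s}\le4n^2$, the right-hand side of (5.2) is at most $\theta n^2$. All three bounds in (5.1) are at most $(8es)^d$, which has the stated form.

(iii) Let $\nu$ and $s$ be as in (ii). Choose $a\in(0,1)$ with $a\log_2(4e/a)<\delta$, and let $d=\lceil as\rceil$. For large $n$, the length is at most $(4e/a)^{as+1}\le n^\delta$, and the right-hand side of (5.2) is at most $8n^2e^{-a^2s/2}\le n^{2-a^2/2}$. □

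We can now state the dichotomy. Let $D(n,k,\Lambda)$ be the largest value of $\dim\mathcal L(\Omega)$ over all formulas of length at most $k$ and norm at most $\Lambda$.

**Theorem 5.2** *For every sequence $\{k_n\}$ of positive integers,*

$$\sup_{\Lambda\ge1}\ \limsup_{n\to\infty}\frac{D(n,k_n,\Lambda)}{n^2}=\begin{cases}1/2,&\text{if }\log k_n/\log n\to0,\\ 1,&\text{otherwise.}\end{cases}$$

**Proof** The formula $\Omega=I$ is valid on $\mathcal S_n$, so the left-hand side is at least $1/2$. In the first case, Theorem 4.1 gives equality. In the second case, there is $\delta\in(0,1)$ such that $k_n\ge n^\delta$ for infinitely many $n$. We apply Theorem 5.1 (i) and let $\theta\to0$. □

## 6. Application to KKT Systems

In this section, we turn a formula into a difference approximation of $\nabla F^\epsilon(z)v$ for a general mapping $T$. Let $\Omega$ have length $k$ and weight $\kappa$. We discard zero terms and normalize the others so that $\|R_j\|=1$. For the given multipliers, put $\psi(x)=\nabla g(x)\lambda+\nabla h(x)\mu$.

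**Assumption A** (i) The Jacobians $T'$ and $\psi'$ are Lipschitz continuous on $R^n$ with constant $H>0$.

(ii) The matrix $E(x)=T'(x)^T-\Omega(T'(x))$ is available.

Condition (ii) holds with $E=0$ if $T'(x)\in\mathcal L(\Omega)$ for all $x$. In general, it asks for $n^2-\dim\mathcal L(\Omega)$ fixed linear functionals of $T'(x)$. For $\Omega=I$, these are the $n(n-1)/2$ entries of the skew-symmetric part. For the formula in Theorem 5.1 (iii), at most $n^{2-c(\delta)}$ numbers are needed, whatever the mapping $T$ may be.

Let $v\in R^{n+m+r}$ have first block $w\in R^n$. For $\alpha>0$, put $t=\alpha/(1+\kappa)$ and

$$\Delta=E(x)w+\frac1t\sum_{j=1}^kP_j\big[T(x+tR_jw)-T(x)\big]-\frac1t\big[\psi(x+tw)-\psi(x)\big].$$

With $Q(z)$ as in (1.2), define

$$q_\alpha(z,v)=Q(z)v+(\Delta,0,0).$$

**Proposition 6.1** *Under Assumption A,*

$$\|q_\alpha(z,v)-\nabla F^\epsilon(z)v\|\le\tfrac12H\alpha\|v\|^2. \tag{6.1}$$

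**Proof** Since $\psi'(x)$ is symmetric, we have

$$\nabla_xL(z)w=E(x)w+\sum_{j=1}^kP_jT'(x)R_jw-\psi'(x)w.$$

Each difference quotient in $\Delta$ has error at most $Ht\|w\|^2/2$. The total error is therefore at most $(1+\kappa)Ht\|w\|^2/2$, and (6.1) follows from (1.2). □

The two difference vectors of the BFGS method in [14, (3.4) and (3.8)] correspond to taking for $v$ the current residual, with $\alpha$ the previous steplength, and the change of the residual, with $\alpha=1$. When $\nabla_xL$ is symmetric and Lipschitz continuous in $x$ with constant $H$, their errors obey the bound (6.1). Proposition 6.1 provides the same accuracy without symmetry, using $k$ additional values of $T$ and one of $\psi$. Theorem 3.3 explains why we difference $T$ and $\psi$ separately: A space that has to contain every possible $\psi'(x)$ has little room for anything else.

We finally give an evaluation count in the case without constraints, where $F^\epsilon=T$ and $Q=0$.

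**Theorem 6.1** *Let $m=r=0$ and let Assumption A hold. Suppose that $T(x_0)\ne0$ and that the singular values of $T'(x)$ lie in $[\gamma,M]$ for all $x$, where $\gamma>0$. Put*

$$\alpha=\frac{\gamma^2}{2MH\|T(x_0)\|},\qquad\beta=\frac1{M^2}\min\Big\{1,\frac{\gamma^2}{4H\|T(x_0)\|}\Big\}.$$

*Then the iteration $x_{i+1}=x_i-\beta q_\alpha(x_i,T(x_i))$ uses at most $k+1$ values of $T$ per step and satisfies*

$$\|T(x_{i+1})\|\le(1-\tfrac12\beta\gamma^2)\|T(x_i)\|.$$

**Proof** Write $v=T(x_i)$, $A=T'(x_i)$ and $q=q_\alpha(x_i,v)$. By induction, we may assume $\|v\|\le\|T(x_0)\|$. From (6.1) we get $\|q-A^Tv\|\le\gamma^2\|v\|/(4M)$, and hence $\|q\|\le\frac54M\|v\|$. Therefore

$$\begin{aligned}\|T(x_{i+1})\|&\le\|(I-\beta AA^T)v\|+\beta M\|q-A^Tv\|+\tfrac12H\beta^2\|q\|^2\\&\le\big(1-\beta\gamma^2+\tfrac14\beta\gamma^2+H\beta^2M^2\|T(x_0)\|\big)\|v\|.\end{aligned}$$

By the choice of $\beta$, the last term in the parentheses is at most $\beta\gamma^2/4$. □

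Suppose that the Jacobians of $T$ lie in the space of Theorem 5.1 (ii), and that $\gamma$, $M$, $H$ and $\|T(x_0)\|$ are fixed. Then $n^{o(1)}$ evaluations halve the residual, although all but a fraction $\theta$ of the $n^2$ degrees of freedom of the Jacobian are unknown. Without any structure, $n/2$ products are needed even for orthogonal linear systems [5].

## 7. Discussion

We have examined the role of symmetry in the difference approximations of [14]. With one evaluation, symmetry is the only structure of largest dimension, up to a change of variables. Among formulas of bounded norm, it remains asymptotically optimal exactly as long as the number of evaluations is $n^{o(1)}$. Beyond that range, an arbitrarily small fraction of linear relations is sufficient.

The results have some limitations. Theorem 5.1 is asymptotic, and we do not claim that its spaces occur in applications. The bounds concern the number of evaluations and not the arithmetic cost. Moreover, Lemma 2.3 gives no control of the norm, so Theorem 4.1 does not cover all $k$-transposable spaces. Without a norm bound, the limit $1/2$ holds for $k\le2$ by Theorems 3.1 and 3.2, and it fails for $k=\exp(C\sqrt{\log n}\log\log n)$ with a suitable $C$ by Theorem 5.1. We have not determined whether it holds for every fixed $k\ge3$.
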